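# Maximum linear arrangement at the ratio 1/2: an oblivious algorithm for hypergraphs and an oracle algorithm for symmetric submodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM the vertices of a weighted graph are placed at given points of a line so as to maximize the total weighted edge length. Hassin and Rubinstein showed that a random permutation computed without seeing the points can achieve the ratio $\frac13$. We prove that the best ratio for such oblivious algorithms is exactly $\frac12$, for graphs and for hypergraphs. For graphs, one permutation and its reverse suffice, whereas the ratio $\frac12+\varepsilon$ can require polynomially many permutations.

We then replace the cut function by an arbitrary symmetric submodular function, accessed through a value oracle. When the points are given, we obtain a randomized $(\frac12-\varepsilon)$-approximation in polynomial time for every fixed $\varepsilon>0$. The constant $\frac12$ is optimal in this model as well.

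*Keywords:* Approximation algorithms; Linear arrangement; Oblivious algorithms; Submodular functions

## 1. Introduction

An instance of the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM (GMLAP) consists of points $x_1\le\dots\le x_n$ and non-negative edge weights on $V=\{1,\dots,n\}$. The goal is a permutation $\pi$ maximizing $\sum_{i<j}w_{\pi_i,\pi_j}(x_j-x_i)$. If $f$ is the cut function of the graph, this sum equals

$$\sum_{p=1}^{n-1}(x_{p+1}-x_p)\,C_p,\qquad C_p=f(\{\pi_1,\dots,\pi_p\}).\tag{1}$$

The case $x_i=i$ is MAXIMUM LINEAR ARRANGEMENT, and a single non-zero gap gives MAX CUT WITH GIVEN SIZES OF PARTS. Formula (1) defines the problem for every *connectivity function*, that is, a submodular $f$ with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$. Hypergraph cuts, mutual information and matroid connectivity are examples.

Hassin and Rubinstein [14] gave a $\frac13$-approximation for the GMLAP on graphs. Their randomized algorithm is *oblivious*: it never reads $x$, because it approximates the cuts of all sizes at once. For one prescribed size, the ratio $\frac12$ was obtained in [2,14], and semidefinite programming gives about $0.85$ [16]. The ratio $\frac12$ is also known for $x_i=i$ [3,14]. The bounds of [3,15] for the more general metric quadratic assignment problem are below $\frac13$.

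For general connectivity functions, the best worst-case ratio we know of in the literature is $\frac12(1-e^{-2})\approx0.432$, even for a single non-zero gap [11]; see also [8,12]. Exceeding $\frac12$ requires exponentially many value queries [10,11]. Sums over prefixes have also been studied for maximization of monotone functions [4] and for minimization [1].

We establish two tight bounds.

* **Oblivious arrangements.** For every weighted hypergraph we compute a random permutation whose every prefix is, in expectation, a $\frac12$-approximate cut of its size (Theorem 3). The constant cannot be improved, even on graphs, and even if one may prepare $n^{o(1)}$ permutations and choose among them after seeing $x$ (Theorem 4).
* **Connectivity functions with given points.** For every fixed $\varepsilon>0$ we give a randomized polynomial-time $(\frac12-\varepsilon)$-approximation (Theorem 10). Each prefix may even have its own function. In the value oracle model $\frac12$ is best possible already for $x_i=i$.

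The second algorithm is not oblivious. We do not settle the oblivious ratio for general connectivity functions, and show only that it lies between $0.432$ and $\frac12$. Our upper bounds on the ratio do not apply to explicitly given graphs with known $x$.

Several ingredients come from earlier work. Splitting consecutive pairs, and covering with $2p$ vertices in order to cut with $p$, are ideas of [14]. There the cover is found separately for each $p$ by Bar-Yehuda's algorithm [5]. On graphs, our ordering is the one in which Clarkson's vertex cover algorithm [9] selects vertices. We prove a guarantee for all of its prefixes and extend it to hypergraphs. Gradients averaged along a ray were used for monotone functions in [13,17], and gradually modifying the optimal solution is a device of [6,11]. The main new tools for the second result are Lemmas 5 and 6.

Section 2 explains how to turn an ordering into cuts. Section 3 constructs the ordering for hypergraphs, and Section 4 treats the oblivious GMLAP. Section 5 proves an inequality for connectivity functions, which Section 6 turns into an algorithm.

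We write $f(T\mid S)=f(S\cup T)-f(S)$ and omit braces around singletons. The indicator vector of $S$ is $\mathbf 1_S$. We let $opt_p=\max_{|S|=p}f(S)$, and $opt$ is the optimal value of the arrangement problem. Running times count arithmetic operations, oracle calls and uniform random draws from $[0,1]$.

## 2. From orderings to cuts

Let $f$ be a connectivity function. It is non-negative, since $2f(S)\ge f(\emptyset)+f(V)$. Its multilinear extension $F(z)$ is the expected value of $f$ on a set that contains each $v$ independently with probability $z_v$. We use the following standard facts (see [7,11]).

* The derivative $\partial_vF(z)$ does not depend on $z_v$ and is non-increasing in $z$.
* $F$ is concave along non-negative directions and convex along $\mathbf 1_u-\mathbf 1_v$.
* By symmetry, $\partial_vF(z)=-\partial_vF(\mathbf 1_V-z)$.
* The mean of a submodular function over the $k$-subsets of a fixed set is concave in $k$.

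Define

$$G(Z)=2F(\tfrac12\mathbf 1_Z).$$

For a graph, $G(Z)$ is the weight of the edges covered by $Z$. Given an ordering $v_1,\dots,v_n$ of $V$, let $Z_j=\{v_1,\dots,v_j\}$.

```
Split
  input    An ordering v_1,…,v_n of V.
  returns  A permutation π.
  begin
    for i = 1,…,⌊n/2⌋
      Put v_{2i−1}, v_{2i} in positions i, n+1−i, in an order
      decided by an independent fair coin.
    end for
    If n is odd, put v_n in the middle.
    return π.
  end Split
```
Fig. 1. Algorithm *Split*.

**Lemma 1.** *$G$ is monotone and submodular, and $G(v\mid Z)=\partial_vF(\frac12\mathbf 1_Z)$ for $v\notin Z$. For every $p\le n/2$, the output of Split (Fig. 1) satisfies*

$$\mathbb E\,C_p=\mathbb E\,C_{n-p}\ge\tfrac12G(Z_{2p}).$$

**Proof.** The formula for $G(v\mid Z)$ follows from multilinearity. This quantity is non-increasing in $Z$ and is at least $\partial_vF(\frac12\mathbf 1_V)=0$.

Start at $\frac12\mathbf 1_{Z_{2p}}$ and, one pair at a time, replace the coordinates $(\frac12,\frac12)$ by $(1,0)$ or $(0,1)$ at random. By convexity the expectation of $F$ does not decrease, and its final value is $\mathbb E\,C_p$. The set of the last $p$ elements has the same distribution as the set of the first $p$, and its value is $C_{n-p}$ by symmetry. □

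## 3. MAX CUT for all sizes of parts

Consider a hypergraph with edges $e$ of size at least two and weights $w_e>0$. Let $f(S)$ be the weight of the edges meeting both $S$ and $V\setminus S$, and let $\operatorname{cov}(S)\ge f(S)$ be the weight of those meeting $S$. A direct calculation gives

$$G(Z)=\sum_e w_e\gamma_e(Z),\qquad \gamma_e(Z)=2-2^{\,1-\min\{|e\cap Z|,\ |e|-1\}}.$$

Hence, for $v\notin Z$,

$$G(v\mid Z)=\sum_{e\ni v:\ |e\setminus Z|\ge2}w_e2^{-|e\cap Z|}.\tag{2}$$

Algorithm *Order* (Fig. 2) runs a clock $\tau$ and selects a vertex when $d_v+\tau G(v\mid Z)$ reaches $1$. An edge contributes to $d_v$ only when $v$ becomes its last unselected vertex. With a priority queue the running time is $O((n+\sum_e|e|^2)\log n)$.

```
Order
  input    A weighted hypergraph on V.
  returns  An ordering of V.
  begin
    Z := ∅;  d_v := 0 for all v.
    while some v ∉ Z has G(v|Z) > 0
      Choose such a v minimizing τ := (1 − d_v) / G(v|Z).
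      for every edge e with e \ Z = {v,u}, u ≠ v
        d_u := d_u + τ · w_e · 2^(−|e∩Z|).
      end for
      Append v to the ordering and add it to Z.
    end while
    Append the remaining vertices arbitrarily.
    return the ordering.
  end Order
```
Fig. 2. Algorithm *Order*.

**Theorem 2.** *The output of Order satisfies $G(Z_{2p})\ge\operatorname{cov}(O)$ for every $1\le p\le n/2$ and every $O\subseteq V$ with $|O|\le p$.*

**Proof.** If the loop ends before selecting $2p$ vertices, then by (2) every edge meets $Z_{2p}$. Thus $\gamma_e(Z_{2p})\ge1$ for all $e$, and we are done. Assume from now on that it makes at least $2p$ selections.

We claim that the successive values of $\tau$ are non-decreasing, and that after each selection

$$d_u+\tau G(u\mid Z)\le1\qquad(u\notin Z).\tag{3}$$

This holds initially with $\tau=0$. If it holds before a step, then the minimizing $\tau$ is at least the previous one, and (3) holds for it too. The selection then increases $d_u$ by exactly $\tau$ times the terms that disappear from (2), while the other terms do not increase. This proves the claim. All selection times are positive, since the first one is.

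Let $\tau$ now be the time of selection number $2p$, and let $Z=Z_{2p}$. For $v\in Z$, let $\tau_v$ be its selection time and $Z^v$ the set selected before it. For $v\notin Z$, put $\tau_v=\tau$ and $Z^v=Z$.

For $v\in e$ define $y_e(v)=\tau_v2^{-|e\cap Z^v|}$ if $|e\setminus Z^v|\ge2$. Otherwise let $w_ey_e(v)$ be the amount that $e$ added to $d_v$. Then $\sum_{e\ni v}w_ey_e(v)$ equals $1$ for $v\in Z$, and by (3) it is at most $1$ for $v\notin Z$. Writing $y_e(S)=\sum_{v\in e\cap S}y_e(v)$, we get

$$\sum_ew_eD_e\le|O|-p\le0,\qquad\text{where } D_e=y_e(O)-\tfrac12y_e(Z).$$

It therefore suffices to prove that, for every edge,

$$D_e\ge\tau\big([e\cap O\ne\emptyset]-\gamma_e(Z)\big),\tag{4}$$

where the bracket denotes an indicator.

Let $\ell=\min\{|e\cap Z|,|e|-2\}$, and call the first $\ell$ selected vertices of $e$ *early*. The $i$th early vertex contributes at most $\tau2^{-i}$ to $\frac12y_e(Z)$. Together they contribute at most $\tau(1-2^{-\ell})$.

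*Case 1: $|e\cap Z|\le|e|-2$.* Here $\gamma_e(Z)=2-2^{1-\ell}$, and every vertex of $e$ that is not early lies outside $Z$ and has $y_e(v)=\tau2^{-\ell}$.

* If $O$ contains such a vertex, then $D_e\ge\tau2^{-\ell}-\tau(1-2^{-\ell})$.
* If $O$ contains the $i$th early vertex, its net contribution is non-negative, so $D_e\ge-\tau(1-2^{-\ell}-2^{-i})$.

Both bounds are at least $\tau(2^{1-\ell}-1)$, as (4) requires.

*Case 2: $|e\cap Z|\ge|e|-1$.* Here $\gamma_e(Z)=2-2^{-\ell}$. The two vertices of $e$ that are not early have the same value $y\le\tau2^{-\ell}$, and together contribute at most $y$ to $\frac12y_e(Z)$.

* If $O$ contains one of them, then $D_e\ge-\tau(1-2^{-\ell})$.
* If $O$ contains the $i$th early vertex, then $D_e\ge-\tau(1-2^{-\ell}-2^{-i})-y\ge-\tau(1-2^{-i})$.

Both bounds are at least $\tau(2^{-\ell}-1)$, as required.

It remains to consider $e\cap O=\emptyset$. In both cases $\frac12y_e(Z)\le\tau$, which gives (4) if $e$ meets $Z$, because then $\gamma_e(Z)\ge1$. If $e$ does not meet $Z$, both sides of (4) vanish. □

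## 4. Oblivious generalized maximum linear arrangement

**Theorem 3.**

(1) *For a weighted hypergraph, Order followed by Split gives $\mathbb E\,C_p\ge\frac12opt_p$ for all $p=1,\dots,n-1$. Hence it is an oblivious randomized $\frac12$-approximation for the GMLAP.*

(2) *For a graph with $m$ edges, a permutation with $C_p+C_{n-p}\ge opt_p$ for all $p$ can be computed deterministically in time $O((n+m)\log n)$. For every $x$, this permutation or its reverse has value at least $\frac12opt$.*

**Proof.** The first part follows from Lemma 1 and Theorem 2, since $opt_p=opt_{n-p}$ and $opt\le\sum_p(x_{p+1}-x_p)\,opt_p$.

For the second part, let $S$ and $T$ be the sets already placed at the two ends, and let $Z=S\cup T$. In a graph, $f(u\mid S)+f(u\mid T)=2G(u\mid Z)$ for $u\notin Z$. So the two ways of placing the next pair $u,v$ increase $f(S)+f(T)$ on average by

$$G(u\mid Z)+G(v\mid Z)\ge G(\{u,v\}\mid Z).$$

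Always taking the better way gives $C_p+C_{n-p}\ge G(Z_{2p})\ge opt_p$ for $p\le n/2$. Reversal exchanges $C_p$ and $C_{n-p}$, so the values of the permutation and its reverse add up to at least $opt$. □

Next we show that even many permutations cannot do better.

**Theorem 4.** *For every $\varepsilon>0$ there are $c>0$ and arbitrarily large weighted graphs with the following properties.*

(1) *For every list of fewer than $n^c$ permutations, there is an $x$ for which all of them have value less than $(\frac12+\varepsilon)opt$.*

(2) *For every distribution over permutations, there is an $x$ for which the expected value is less than $(\frac12+\varepsilon)opt$.*

**Proof.** Fix an integer $b>1+5/\varepsilon$, and let $r\ge1$. Take disjoint sets $H_1,\dots,H_r$ of *hubs*, with $|H_i|=p_i=b^{2i}$, and a set $L$ of $2b^{2r+1}$ further vertices. Join each hub in $H_i$ to each vertex in $L$ with weight $b^{-i}/|L|$.

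A hub in $H_i$ has weighted degree $b^{-i}$, and a vertex in $L$ has weighted degree at most $b^{-r-1}$. The groups preceding $H_i$ have total degree at most $2b^{i-1}$. Bounding a cut by the sum of its degrees gives

$$b^{-i}f(S)\le\frac{|S\cap H_i|}{p_i}+\frac3b\qquad\text{whenever }|S|=p_i.\tag{5}$$

For $s\in\{0,1\}^r$, let $x^s$ have a gap of length $b^{-i}$ after position $p_i$ if $s_i=0$, and after position $n-p_i$ if $s_i=1$. All other gaps are zero.

Place the groups with $s_i=0$ from the left end and the others from the right end, both in increasing order of $i$. The outermost $p_i$ positions on the side of $H_i$ then hold only hubs, at least $(1-1/b)p_i$ of them from $H_i$. Hubs are non-adjacent, so $opt\ge r(1-1/b)$ for every $s$.

Now fix a permutation. Let $\alpha_i(0)$ and $\alpha_i(1)$ be the fractions of $H_i$ in its first and last $p_i$ positions. Since $p_i<n/2$, their sum is at most $1$. By (5), the value of the permutation for $x^s$ is at most $\sum_i\alpha_i(s_i)+3r/b$.

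For uniformly random $s$, the sum $\sum_i\alpha_i(s_i)$ has mean at most $r/2$. By Hoeffding's inequality it exceeds $r/2+r/b$ with probability at most $e^{-2r/b^2}$. Also,

$$\frac{1/2+4/b}{1-1/b}=\frac12+\frac{9}{2(b-1)}<\frac12+\varepsilon .$$

Averaging over $s$ proves part (2). A union bound proves part (1) for lists of fewer than $e^{2r/b^2}$ permutations. As $n\le b^{5r}$, we may take $c=2/(5b^2\ln b)$. □

## 5. An inequality for connectivity functions

The proof of Theorem 2 works edge by edge. A general connectivity function has no edges, and the following two lemmas take their place.

In both lemmas, $K$ is a monotone submodular function with $K(\emptyset)=0$ on a disjoint union $A\cup B$. Put $\beta_v=K(v\mid A\setminus v)$ for $v\in A$ and $\beta_v=K(v\mid B\setminus v)$ for $v\in B$. The random set $L$ contains each $v$ independently with probability $q_v\in[0,1)$. We write $L_A=L\cap A$ and $L_B=L\cap B$.

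**Lemma 5.** $\displaystyle \mathbb E\,[K(L_A\mid L_B)+K(L_B\mid L_A)]\ge\sum_vq_v(1-q_v)\beta_v.$

**Proof.** For $0\le\theta<1$, let $A_\theta=\{v\in A:q_v>\theta\}$ and $a(\theta)=\mathbb E\,K(A_\theta\mid L)$. Define $B_\theta$ and $b(\theta)$ in the same way. Both $a$ and $b$ vanish near $1$.

Submodularity gives $K(A_\theta\mid L_A)\ge\sum_{v\in A_\theta\setminus L}\beta_v$, and so

$$\sum_{v\in A}q_v(1-q_v)\beta_v\le\int_0^1\mathbb E\,K(A_\theta\mid L_A)\,d\theta.\tag{6}$$

Expanding $K(A_\theta\cup L_B\mid L_A)$ in two ways gives

$$K(A_\theta\mid L_A)=K(L_B\mid L_A)+K(A_\theta\mid L)-K(L_B\mid L_A\cup A_\theta).\tag{7}$$

The subtracted term is at least $\sum_{v\in L_B}K(v\mid (L\setminus v)\cup A_\theta)$. The set $L\setminus v$ is independent of the event $v\in L$, and $K(v\mid L\cup A_\theta)=0$ on that event. Using $q/(1-q)=\int_0^q(1-s)^{-2}ds$, we obtain

$$
\begin{aligned}
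\mathbb E\,K(L_B\mid L_A\cup A_\theta)
&\ge\sum_{v\in B}\frac{q_v}{1-q_v}\,\mathbb E\,K(v\mid L\cup A_\theta)\\
&\ge\int_0^\theta\frac{\mathbb E\,K(B_s\mid L\cup A_\theta)}{(1-s)^2}\,ds\\
&\ge\int_0^\theta\frac{b(s)-a(\theta)}{(1-s)^2}\,ds .
\end{aligned}
$$

The second step uses submodularity and discards the range $s>\theta$. The third uses monotonicity. Substitution in (7) yields

$$\mathbb E\,K(A_\theta\mid L_A)\le\mathbb E\,K(L_B\mid L_A)+\frac{a(\theta)}{1-\theta}-\int_0^\theta\frac{b(s)}{(1-s)^2}\,ds .$$

Integrating over $\theta$ and applying (6),

$$\sum_{v\in A}q_v(1-q_v)\beta_v\le\mathbb E\,K(L_B\mid L_A)+\int_0^1\frac{a(\theta)-b(\theta)}{1-\theta}\,d\theta .$$

Add the same inequality with $A$ and $B$ exchanged. The integrals cancel. □

**Lemma 6.** *Order $L$ in any way, possibly at random, and let $s_v$ be the marginal value of $v\in L$ given its predecessors. Then*

$$\mathbb E\sum_{v\in L}(1+q_v)s_v\ge\sum_vq_v\beta_v .$$

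**Proof.** Let $\hat s_v$ be the marginal value of $v$ given only its predecessors in its own part, $A$ or $B$. Then $\hat s_v\ge s_v$ and $\hat s_v\ge\beta_v$, so

$$(1+q_v)s_v\ge2s_v-(1-q_v)\hat s_v\ge2s_v-\hat s_v+q_v\beta_v .$$

Summed over $L$, the terms $2s_v-\hat s_v$ give

$$2K(L)-K(L_A)-K(L_B)=K(L_A\mid L_B)+K(L_B\mid L_A).$$

The remaining terms have expected sum $\sum_vq_v^2\beta_v$. Now apply Lemma 5. □

We return to a connectivity function $f$. For $z\in[0,1]^V$, let $\bar z_v=\min\{z_v,\frac12\}$ and $H=\{v:z_v\ge\frac12\}$. For $0\le t\le1$, put $z^t_v=\frac12$ if $v\in H$, and $z^t_v=tz_v$ otherwise. Define

$$g_v(z)=\int_0^1(1-2z_v^t)\,\partial_vF(z^t)\,dt .\tag{8}$$

In particular, $g_v(z)=0$ for $v\in H$.

**Theorem 7.** *For every $z\in[0,1]^V$ and every $O\subseteq V$,*

$$f(O)\le2F(\bar z)+g(z)\cdot(\mathbf 1_O-z).$$

**Proof.** Let $P_v$ be whichever of $O$ and $V\setminus O$ contains $v$. For $Z\subseteq V$, let $y^Z$ equal $\frac12$ on $Z$ and agree with $\mathbf 1_O$ elsewhere. Put $h(Z)=2F(y^Z)$, so that $h(\emptyset)=2f(O)$.

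Raising the coordinates in $O\setminus Z$ from $0$ to $1$ transforms $\frac12\mathbf 1_Z$ into $y^Z$. Hence

$$h(Z)\le G(Z)+2\sum_{v\in O}G(v\mid Z).\tag{9}$$

For $v\notin Z$ we also have

$$h(Z)-h(Z\cup v)\le G\big(v\mid (Z\cup P_v)\setminus v\big).\tag{10}$$

Indeed, for $v\in O$ the left side is $\partial_vF(y^Z)$, and $y^Z\ge\frac12\mathbf 1_{Z\cup P_v}$. For $v\notin O$ it is $-\partial_vF(y^Z)=\partial_vF(\mathbf 1_V-y^Z)$, and $\mathbf 1_V-y^Z\ge\frac12\mathbf 1_{Z\cup P_v}$.

The right side of (10) is at most $G(v\mid Z)$. Adding the elements of a set one by one therefore gives

$$2f(O)-h(Z)\le G(Z).\tag{11}$$

Below, sums over $v$ range over $V\setminus H$. For such $v$, put $q_v=2z_v<1$ and draw independent uniform $\xi_v\in[0,1]$. Let $Y_t=H\cup\{v\notin H:\xi_v<tq_v\}$, and define

$$
\begin{aligned}
U(t)&=\mathbb E\,G(Y_t)=2F(z^t),\\
a_v(t)&=\mathbb E\,G(v\mid Y_t\setminus v)=\partial_vF(z^t),\\
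c_v(t)&=\mathbb E\,G\big(v\mid (Y_t\cup P_v)\setminus v\big).
\end{aligned}
$$

Then $U'(t)=\sum_vq_va_v(t)$ and $\mathbb E\,G(v\mid Y_t)=(1-tq_v)a_v(t)$.

By (10), the derivative of $\mathbb E\,h(Y_t)$ is at least $-\sum_vq_vc_v(t)$. Together with (11) for $Z=H$, this gives

$$2f(O)\le U(0)+\int_0^t\sum_vq_vc_v(s)\,ds+\mathbb E\,h(Y_t).$$

Apply (9) to the last term and integrate over $t$:

$$2f(O)\le U(0)+\int_0^1U(t)\,dt+\int_0^1(1-t)\sum_vq_vc_v(t)\,dt+2g(z)\cdot\mathbf 1_O.\tag{12}$$

Fix $t$ and condition on $Y_t=Z$. We use Lemma 6 with

$$K=G(\,\cdot\mid Z),\qquad A=O\setminus Z,\qquad B=V\setminus(O\cup Z),\qquad L=Y_1\setminus Z,$$

where $L$ is ordered by the entry times $\xi_v/q_v$. An element $v\notin Z$ belongs to $L$ with probability $q'_v=(1-t)q_v/(1-tq_v)\le q_v$. Since $s_v\ge0$, we may replace the coefficient $1+q'_v$ in the lemma by $1+q_v$.

Now average over $Y_t$. The term of $v$ on the right side of the lemma becomes $(1-t)q_vc_v(t)$. The entry time of $v$ has density $q_v$ on $[0,1]$, so the expectation of $[v\in L]\,s_v$ is $\int_t^1q_va_v(s)\,ds$. Therefore

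$$(1-t)\sum_vq_vc_v(t)\le\int_t^1\sum_vq_v(1+q_v)a_v(s)\,ds .$$

It follows that the second integral in (12) is at most $\int_0^1t\sum_vq_v(1+q_v)a_v(t)\,dt$. Integration by parts gives

$$U(0)+\int_0^1U(t)\,dt=2U(1)-\int_0^1(1+t)\sum_vq_va_v(t)\,dt .$$

Substituting both into (12),

$$2f(O)\le2U(1)-\sum_vq_v\int_0^1(1-tq_v)a_v(t)\,dt+2g(z)\cdot\mathbf 1_O .$$

The right side equals $4F(\bar z)+2g(z)\cdot(\mathbf 1_O-z)$. □

## 6. Linear arrangement of connectivity functions

We now solve a problem slightly more general than (1). Given value oracles for connectivity functions $f_1,\dots,f_{n-1}$ on $V$, maximize

$$\sum_{p=1}^{n-1}f_p(\{\pi_1,\dots,\pi_p\}).\tag{13}$$

The GMLAP is the case $f_p=(x_{p+1}-x_p)f$. We optimize the two halves of the permutation separately, and then let a random bisection decide which half receives each element.

Fix $0<\eta\le\frac1{10}$, and let $p_0=\lceil4/\eta^3\rceil$. A *fractional chain* of length $m\le n/2$ is a sequence $z(1)\le\dots\le z(m)$ in $[0,1]^V$ with $\sum_vz_v(p)\le p$ for all $p$.

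**Lemma 8.** *Let $f_1,\dots,f_m$ be connectivity functions, where $m\le n/2$, and let $opt'$ be the maximum of $\sum_{p\le m}f_p(Z_p)$ over all orderings. In time polynomial in $n$ and $1/\eta$ one can compute a random fractional chain $\bar z$ with entries at most $\frac12$ such that*

$$\mathbb E\sum_pF_p(\bar z(p))\ge\tfrac12(1-\eta)\,opt'.$$

**Proof.** Let $M=\max_{p,v}f_p(v)$. Every marginal value lies in $[-M,M]$, because $f_p(v\mid V\setminus v)=-f_p(v)$. We may therefore assume $M>0$.

Let $p$ and $v$ attain $M$. The mean of $f_p(v\cup R)$ over the $k$-subsets $R$ of $V\setminus v$ is concave and non-negative for $0\le k\le n-1$, and equals $M$ at $k=0$. Taking $k=p-1$ shows that $opt'\ge M/2$.

We use projected online gradient ascent [18] on the polytope of fractional chains, starting at $0$. At the current chain $z_k$, estimate (8) for each $f_p$ at $z_k(p)$ by sampling one value of $t$ and one random set. This gives an unbiased estimate $\hat g_k$ with entries in $[-M,M]$. Let $z_{k+1}$ be the Euclidean projection of $z_k+\delta\hat g_k$ onto the polytope.

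Let $z^*$ be the chain of indicator vectors of the prefixes of an optimal ordering. Projection does not increase the distance to $z^*$, so

$$2\delta\,\hat g_k\cdot(z^*-z_k)\le\|z^*-z_k\|^2-\|z^*-z_{k+1}\|^2+\delta^2n^2M^2 .$$

Sum over $T$ steps, with $\delta=1/(M\sqrt T)$. Since $\|z^*\|^2\le n^2$, the average of $\hat g_k\cdot(z^*-z_k)$ is at most $n^2M/\sqrt T$.

Choose $k\le T$ uniformly and return $\bar z_k$. Theorem 7, summed over $p$, gives

$$opt'\le2\,\mathbb E\sum_pF_p(\bar z_k(p))+\frac{n^2M}{\sqrt T}.$$

It remains to take $T=\lceil4n^4/\eta^2\rceil$. □

To round such a chain, draw independent uniform $\xi_v\in[0,1]$ and put

$$R_p=\{v:\xi_v<2(1-2\eta)\bar z_v(p)\}.$$

These sets are nested. The *rounded ordering* lists $R_1$, then $R_2\setminus R_1$, and so on, and ends with $V\setminus R_m$.

**Lemma 9.** *Let $\bar z$ be a fractional chain of length $m$ with entries at most $\frac12$. Let $D\subseteq V$ be a uniformly random set of a fixed size, $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, independent of the rounding. Let $S$ consist of the first $p$ elements of $D$ in the rounded ordering, where $p_0\le p\le m$. Then, for every connectivity function $f$,*

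$$\mathbb E\,f(S)\ge(1-6\eta)F(\bar z(p)).$$

**Proof.** Write $R=R_p$ and $j=\lceil2p(1-\eta)\rceil$, and let $Z_1,\dots,Z_n$ be the prefixes of the rounded ordering. The mean and variance of $|R|$ are at most $2p(1-2\eta)$, so Chebyshev's inequality gives $\Pr(|R|\ge j)\le\eta$.

If $|R|\le j$ then $R\subseteq Z_j$. Hence

$$\mathbb E\,G(Z_j)\ge\sum_v\Pr(v\in R)\;\mathbb E\Big(G\big(v\mid R\cap\{1,\dots,v-1\}\big)\cdot\big[\,|R\setminus v|<j\,\big]\Big).$$

Both factors inside the expectation are non-increasing in $R\setminus v$. By Harris' correlation inequality and concavity,

$$\mathbb E\,G(Z_j)\ge(1-\eta)\,\mathbb E\,G(R)\ge2(1-\eta)(1-2\eta)F(\bar z(p)).\tag{14}$$

Now fix the ordering, and let $N$ be the largest index with $|D\cap Z_N|=p$. The variable $|D\cap Z_k|$ has mean within $\frac12$ of $k/2$ and variance at most $k/4$.

* If $N<j$, then $|D\cap Z_j|$ exceeds its mean by at least $p\eta$.
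* If $N>2p(1+\eta)$, then for $k=\lceil2p(1+\eta)\rceil\le\min\{n,3p\}$ the variable $|D\cap Z_k|$ is at least $p\eta/2$ below its mean.

By Chebyshev's inequality these events have total probability at most $4/(p\eta^2)\le\eta$.

Given $N$, the set $S$ is a uniformly random $p$-subset of $Z_N$. Let $\varphi(k)$ be the mean of $f$ over the $k$-subsets of $Z_N$, interpolated linearly. This function is concave and non-negative, and Jensen's inequality gives $\varphi(N/2)\ge\frac12G(Z_N)$. When $j\le N\le2p(1+\eta)$, we thus have

$$\varphi(p)\ge\Big(1-\Big|1-\frac{2p}N\Big|\Big)\varphi(N/2)\ge\tfrac12(1-2\eta)\,G(Z_j).$$

Together with (14), this gives $\mathbb E\,f(S)\ge(1-\eta)^2(1-2\eta)^2F(\bar z(p))$. □

```
Two_Ends
  input    Connectivity functions f_1,…,f_{n−1} on V.
  returns  A permutation π.
  begin
    Replace f_p by 0 whenever min{p, n−p} < p_0.
    m := ⌊n/2⌋.
    Apply Lemma 8 to f_1,…,f_m and round to an ordering σ.
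    Apply Lemma 8 to f_{n−1},…,f_{m+1} and round to an ordering σ'.
    Choose a uniformly random set D of m elements.
    Place D from the left end, in the order σ.
    Place V \ D from the right end, in the order σ'.
    return the resulting permutation π.
  end Two_Ends
```
Fig. 3. Algorithm *Two_Ends*.

By symmetry, a prefix has the same value as the complementary suffix. Lemmas 8 and 9 therefore show that, for every permutation $\pi^*$, the expected value of *Two_Ends* (Fig. 3) is at least

$$\tfrac12(1-7\eta)\sum_{p=p_0}^{n-p_0}f_p(\{\pi^*_1,\dots,\pi^*_p\}).\tag{15}$$

**Theorem 10.** *Let $0<\varepsilon\le\frac25$. There is a randomized algorithm for (13) that runs in time $n^{O(\varepsilon^{-4})}$ and has expected value at least $(\frac12-\varepsilon)opt$. For fixed $\varepsilon$, the ratio $\frac12+\varepsilon$ requires exponentially many value queries, even when all the $f_p$ are equal.*

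**Proof.** Put $\eta=\varepsilon/4$ and $r=\lceil1/\eta\rceil$. If $n\le2rp_0$, try all permutations.

Otherwise, try every $k\in\{0,p_0,\dots,(r-1)p_0\}$ and every pair of disjoint sequences $A,B$ of $k$ distinct elements. On $V'=V\setminus(A\cup B)$ define, for $1\le p<n-2k$,

$$c_p=\frac{f_{k+p}(A)+f_{k+p}(B)}2,\qquad f'_p(S)=\frac{f_{k+p}(S\cup A)+f_{k+p}(S\cup B)}2-c_p .$$

Each $f'_p$ is a connectivity function on $V'$, because the complement of $(V'\setminus S)\cup A$ in $V$ is $S\cup B$.

Fill the middle $n-2k$ positions by applying *Two_Ends* to these functions. Toss a fair coin to place $A$ at one end and $B$ at the other, each listed from the outside inwards. Return the best permutation found over all choices.

Let $\pi^*$ be optimal, and call $\min\{p,n-p\}$ the *depth* of term $p$. For one of the $r$ values of $k$, the terms of $\pi^*$ with depth strictly between $k$ and $k+p_0$ total at most $\eta\cdot opt$. Consider this $k$, with $A$ and $B$ the left and right ends of $\pi^*$.

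Each term of depth at most $k$ equals the corresponding term of $\pi^*$ with probability at least $\frac12$. For any other term $k+p$, the expectation over the coin is $c_p+f'_p(S)$, where $S$ consists of the first $p$ middle elements.

The corresponding term of $\pi^*$ is $f(O\cup A)$, where $f=f_{k+p}$ and $O$ consists of the first $p$ middle elements of $\pi^*$. Submodularity and symmetry give $f(A\mid O)\le f(A)$ and $f(B\mid O)\ge-f(B)$. Thus $f(O\cup A)-f(O\cup B)\le2c_p$, and so

$$f(O\cup A)\le f'_p(O)+2c_p .$$

Applying (15) to the middle part of $\pi^*$, we conclude that the expected value is at least

$$\tfrac12(1-7\eta)(1-\eta)\,opt\ge(\tfrac12-\varepsilon)\,opt .$$

For the last assertion we use a theorem of Feige, Mirrokni and Vondrák [10]. For every fixed $\varepsilon'>0$, approximating $\max_Sf(S)$ within $\frac12+\varepsilon'$ for a connectivity function $f$ requires exponentially many value queries, even with randomization.

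Given such an $f$ on $n$ elements, add $N=\lceil2n/\varepsilon\rceil$ elements that do not affect it, and let every $f_p$ be the extended function. Placing the new elements between a maximizer and its complement shows that $opt\ge N\max_Sf(S)$. The best prefix of any permutation has at least a $1/(n+N)$ fraction of its value. A $(\frac12+\varepsilon)$-approximate permutation would therefore yield a set with ratio at least $(\frac12+\varepsilon)N/(n+N)\ge\frac12+\frac\varepsilon2$. □

We end with what our argument gives for general connectivity functions when $x$ is unknown. The constant is that of Feldman's bound for one size [11], and the proof follows the same idea.

**Observation 11.** *Order $V$ greedily by the marginal values of $G$, computed exactly, and apply Split. For every connectivity function, $\mathbb E\,C_p\ge\frac12(1-e^{-2})\,opt_p$ for all $p$.*

**Proof.** Let $|O|=p\le n/2$. By (9) and (11),

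$$f(O)-G(Z)\le\sum_{v\in O}G(v\mid Z).$$

Each greedy step therefore closes at least a $1/p$ fraction of the remaining gap. Hence $G(Z_{2p})\ge(1-e^{-2})f(O)$, and Lemma 1 applies. □

Whether this constant can be raised to $\frac12$, as it can for hypergraphs, remains open.
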